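\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\HH}{^{\mathrm H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Os}{\mathcal O_*}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Phase Transitions in the Equivalence of Deterministic and Stochastic Signal Models for Source Enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when all eigenvalue-based source enumeration methods perform alike under deterministic and stochastic signals. Consider $d$ sources, $L$ sensors and $n$ snapshots in white circular Gaussian noise, with $L/n$ bounded, $d\le n/4$ and $n\ge100$. We give an explicit bound, valid at every SNR, on the total variation distance between the joint laws of all sample eigenvalues under the two models. For equal signal eigenvalues we prove a lower bound of the same order. In that case, if $L$ is proportional to $n$, the distance vanishes below the Baik--Ben Arous--P\'ech\'e threshold if and only if $d=o(n^{1/2})$, at the threshold if and only if $d=o(n^{1/4})$, and never at a fixed level above it. Upper bounds for the MDL method and for non-Gaussian signals are also given.
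\end{abstract}

\section{Introduction and Preliminaries}

The minimum description length (MDL) method \cite{wax} and most of its competitors count sources from the eigenvalues of the sample correlation matrix. Their performance is usually computed for Gaussian signals, although the transmitted waveforms are seldom Gaussian. In direction finding, the deterministic and stochastic signal models are known to give the same large-sample accuracy \cite{ottersten}. Haddadi \emph{et al.} \cite{haddadi} proposed that source enumeration has the same property. They supported this by matching approximate means and variances of the weakest signal eigenvalue when $L\ll n$. This leaves open whether the joint laws of the eigenvalues are close, how close they are, and where the agreement ends.

The two models have mostly been studied separately. For stochastic signals, an eigenvalue leaves the noise spectrum at the Baik--Ben Arous--P\'ech\'e (BBP) threshold, and the limit laws near it are known for fixed $d$ \cite{bbp,bv}. Deterministic signals have the same threshold, but the separated eigenvalues fluctuate differently \cite{lv,chapon}. The closest work is that of Johnstone and Onatski \cite{jo}. For real data with one source strictly below the threshold, they obtain the asymptotic likelihood ratio of the eigenvalues under each model, and the agreement of the two laws in that case can be read from their formulas. A fixed number of such sources is treated for the stochastic model in \cite{omh}. Growing rank is considered in \cite{bertola} for the edge of a Hermitian model, and in \cite{shmalo} for separated singular values. To our knowledge, the order of the distance between the two full spectra has not been published even for one source.

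In this paper, we bound this distance by one explicit quantity, uniformly in the number of sources and through the threshold. The bound is exact up to a constant factor when the signal eigenvalues are equal. It shows that the proposal of \cite{haddadi} holds for every eigenvalue-based method over a wide range, and it locates the end of that range.

The main observation is that the eigenvalues can sense the signal model only to the extent that the sample eigenvectors concentrate on the signal subspace. We then bound this concentration with no logarithmic loss. The overlap bounds of \cite{bkyy} assume bounded rank and lose a small power of $n$, so they do not suffice here. Three tools are borrowed: the moment argument for loop equations from \cite{bmp}, the comparison of a resolvent at two scales as in \cite{bgk}, and smoothing by a reserved Gaussian component (see, e.g., \cite{johansson,chenli}).

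The observations form the $L\times n$ matrix
\begin{equation}
X=AS+V,
\end{equation}
where $A\in\mathbb C^{L\times d}$ is the steering matrix and $V$ has i.i.d.\ $\mathcal{CN}(0,\sigma^2)$ entries. In the \emph{deterministic} model $S$ is fixed. In the \emph{stochastic} model its columns are i.i.d.\ zero-mean circular Gaussian vectors, independent of $V$. We give both models the same correlation matrix $R=n^{-1}E(XX\HH)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>\lambda_{d+1}=\dots=\lambda_L=\sigma^2$. The matrix $\hat R=n^{-1}XX\HH$ has eigenvalues $l_1\ge\dots\ge l_L$ and orthonormal eigenvectors $w_k$. With $l=(l_1,\dots,l_L)$, we study
\begin{equation}
\TV\triangleq\sup_{\mathcal B}\big|\Pr\nolimits_{\rm det}(l\in\mathcal B)-\Pr\nolimits_{\rm sto}(l\in\mathcal B)\big|.
\end{equation}
This is the largest change that the signal model can cause in the probability of any decision based on $l$.

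We normalize $\sigma^2=1$ and put $\theta_i=\lambda_i-1$, $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_d)$, and
\begin{equation}
\theta=\theta_1,\qquad c=L/n,\qquad h=\theta/\sqrt c,\qquad \epsilon=(d/L)^{1/3}.
\end{equation}
The BBP threshold is $h=1$. With $x_+=\max(x,0)$, the quantity that governs $\TV$ is
\begin{equation}\label{eq:Delta}
\Delta\triangleq d\,\theta^2\omega(h),\qquad
\omega(h)\triangleq\Big(1-\frac1h\Big)_++\frac{\epsilon^3}{\big((1-h)_++\epsilon\big)^2}.
\end{equation}
Throughout the paper, $\gamma\ge1$ is fixed and
\begin{equation}\label{eq:assume}
n\ge100,\qquad 1\le d<L\le\gamma n,\qquad d\le n/4.
\end{equation}
Constants $C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\gamma$. The spectral norm is $\|\cdot\|$, and $\|\xi\|_p=(E\|\xi\|^p)^{1/p}$. We write $\xi=\Os(a)$ if $\|\xi\|_p\le C_pa$ for every $p\ge1$, with $C_p$ depending only on $p$ and $\gamma$. By H\"older's inequality, such bounds can be multiplied.

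\section{Statistical Properties of Eigenvectors and Eigenvalues}

Unitary rotations of $X$ on either side do not change $l$. Hence both models belong to the family
\begin{equation}\label{eq:family}
X=\begin{bmatrix}X_1\\ Z_2\end{bmatrix},\qquad
X_1=\big[\sqrt{nu}\,\Theta^{1/2},\,0\big]+\Sigma^{1/2}Z_1,\qquad
\Sigma=I+(1-u)\Theta,\qquad 0\le u\le1.
\end{equation}
Here $Z_1$ and $Z_2$ are the first $d$ and the last $L-d$ rows of a matrix $Z$ with i.i.d.\ $\mathcal{CN}(0,1)$ entries. The stochastic model is $u=0$, the deterministic model is $u=1$, and $R$ does not depend on $u$. Expectation in \eqref{eq:family} is denoted by $E_u$.

\subsection{Eigenvectors}

Let $q_k\in\mathbb C^d$ hold the first $d$ entries of $w_k$, that is, its component in the signal subspace.

\begin{lemma}\label{lem:overlap}
If $h\le3$, then uniformly in $u$,
\begin{equation}
\Upsilon\triangleq\sum_{k=1}^Ll_k\|q_k\|^4=\Os\big(d\,\Psi(h)\big),\qquad
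\Psi(h)\triangleq\frac{\epsilon^3}{(1-h)_++\epsilon}+(h-1)_+^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:overlap}.
\end{IEEEproof}

\subsection{Eigenvalues}

The next lemma converts the bound on $\Upsilon$ into a comparison of the two eigenvalue laws.

\begin{lemma}\label{lem:expand}
Let $\theta\le2\sqrt\gamma$. There is a real function $\psi(l)$, with $E_0\psi=0$ and $(E_0\psi^4)^{1/4}\lesssim\Delta$, such that every measurable $f(l)$ with $|f|\le1$ satisfies $\partial_u^2E_uf\,|_{u=0}=-E_0(\psi f)$ and
\begin{align}
|E_1f-E_0f|&\lesssim\Delta,\label{eq:first}\\
\big|E_1f-E_0f+\tfrac12E_0(\psi f)\big|&\lesssim\Delta^{3/2}+\Delta^2.\label{eq:second}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:expand}.
\end{IEEEproof}

\begin{lemma}\label{lem:lower}
If moreover $\theta_1=\dots=\theta_d$, then $(E_0\psi^2)^{1/2}\gtrsim\Delta$.
\end{lemma}
\begin{IEEEproof}
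See Appendix \ref{app:lower}.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{th:main}
Assume \eqref{eq:assume}. For arbitrary signal eigenvalues, $\TV\le C\min(1,\Delta)$. If $\theta_1=\dots=\theta_d$, and in particular if $d=1$, then
\begin{equation}
C^{-1}\min(1,\Delta)\le\TV\le C\min(1,\Delta).
\end{equation}
\end{theorem}
\begin{IEEEproof}
If $\theta>2\sqrt\gamma$, then $h>2$ and $\Delta\ge2$, so the upper bound is trivial. Otherwise it is \eqref{eq:first}.

For the lower bound, let first $\Delta\le1$. By H\"older's inequality and Lemmas \ref{lem:expand} and \ref{lem:lower}, $E_0|\psi|\ge\|\psi\|_2^3/\|\psi\|_4^2\gtrsim\Delta$. Taking $f=\operatorname{sign}\psi$ in \eqref{eq:second} gives $\TV\gtrsim\Delta$ whenever $\Delta\le\Delta_0$, for a small constant $\Delta_0$.

If $\Delta>\Delta_0$, continuity gives $\tau\in(0,1)$ such that replacing $\theta$ by $(1-\tau)\theta$ makes $\Delta=\Delta_0$. In both models this replacement is produced by $X\mapsto\sqrt{1-\tau}X+\sqrt\tau Z'$, with $Z'$ an independent copy of $Z$. By unitary invariance, the law of the new eigenvalues given $X$ depends only on $l$. Hence the replacement cannot increase $\TV$, and $\TV\gtrsim\Delta_0$.
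\end{IEEEproof}

Thus $\min(1,\Delta)$ is the exact order of the worst case over all scenes with $d$ sources and largest eigenvalue $1+\theta$. It has three regimes:
\begin{equation}\label{eq:regimes}
\Delta\asymp
\begin{cases}
\dfrac{d^2\theta^2}{L(1-h)^2}, & h\le1-\epsilon,\\[2mm]
d^{4/3}L^{-1/3}\theta^2, & |h-1|\le\epsilon,\\[1mm]
d\,(\theta^2-L/n), & h\ge1+\epsilon.
\end{cases}
\end{equation}

\section{Performance of Source Enumeration}

\subsection{Arbitrary Methods}

By Theorem \ref{th:main}, the signal model changes the probabilities of missed detection and false alarm of any eigenvalue-based method by at most $C\Delta$. Evaluating \eqref{eq:Delta} for large arrays gives the following.

\begin{corollary}\label{cor:phase}
Assume \eqref{eq:assume}, and let $n\to\infty$ with $L/n$ tending to a positive limit. Let $\theta_1=\dots=\theta_d=h\sqrt{L/n}$ with $h>0$ fixed.
\begin{enumerate}
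\item If $h<1$, then $\TV$ has order $\min(1,d^2/n)$. It vanishes if and only if $d=o(n^{1/2})$.
\item If $h=1$, then $\TV$ has order $\min(1,(d^4/n)^{1/3})$. It vanishes if and only if $d=o(n^{1/4})$.
\item If $h>1$, then $\TV$ is bounded away from zero.
\end{enumerate}
\end{corollary}

In the first case the agreement ends while all sources are still below the threshold. For fixed $d$, $L$ proportional to $n$, and $h\le1+\mathcal O(n^{-1/3})$, the upper bound is $\mathcal O(n^{-1/3})$ for equal or unequal signal eigenvalues. The critical limit laws for complex data in \cite{bbp,bv} therefore hold for deterministic signals too.

\subsection{The MDL Method}

The MDL estimate $\hat d$ minimizes
\[
\Lambda(k)=n(L-k)\log(a_k/g_k)+\tfrac12k(2L-k)\log n
\]
over $0\le k<L$, where $a_k$ and $g_k$ are the arithmetic and geometric means of $l_{k+1},\dots,l_L$. Let $p_m=\Pr(\hat d<d)$. The next result is a quantitative form of the claim in \cite{haddadi}.

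\begin{corollary}
Assume \eqref{eq:assume}, $2d\le L\le n$ and $\theta_1\le\kappa\theta_d$. Then, at every SNR,
\begin{equation}
|p_m^{\rm det}-p_m^{\rm sto}|\le C\kappa^2\,\frac{dL\log n}{n}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
We may assume that $\alpha=(L\log n/n)^{1/2}$ is small. By the Gaussian bound \eqref{eq:gauss} below, $(1-C\alpha)R\preceq\hat R\preceq(1+C\alpha)R$ with probability at least $1-1/n$ under either model. Suppose that this holds and that $\hat d=k<d$. Put $m=L-k\ge2$ and $x=l_{k+1}/a_{k+1}\ge1$. As in \cite{haddadi}, the inequality $\Lambda(k)\le\Lambda(k+1)$ reads
\[
\log\Big[\frac1x\Big(1+\frac{x-1}m\Big)^m\Big]\le\frac{(2m-1)\log n}{2n}\le\alpha^2 .
\]
The bracket is at least $1+(x-1)^2/(4x)$, so $1-1/x\lesssim\alpha$. At least half of the terms averaged in $a_{k+1}$ are at most $l_{d+1}$, so $1-1/x\ge(1-l_{d+1}/l_d)/2$. It follows that $\theta_d\le C_1\alpha$ for a constant $C_1$. Hence both miss probabilities are at most $1/n$ if $\theta_d>C_1\alpha$. Otherwise $\Delta\le2d\theta^2\lesssim\kappa^2d\alpha^2$, and Theorem \ref{th:main} applies.
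\end{IEEEproof}

\subsection{Other Signal Models}

The large-sample performance of MDL for non-Gaussian signals was studied in \cite{fishler}. Our comparison extends to such signals, and to signals that are dependent in time, at the cost of a factor $d$. Let $\hat\Theta$ be the $d\times d$ matrix of $n^{-1}ASS\HH A\HH$ in the basis of signal eigenvectors of $R$.

\begin{theorem}\label{th:general}
Assume \eqref{eq:assume}. Let $S$ be independent of $V$, with any law such that $E\hat\Theta=\Theta$ and $\|\hat\Theta-\Theta\|_5\le\kappa\theta\sqrt{d/n}$. Then the law of $l$ is within total variation distance $C(1+\kappa)^5d\,\Delta$ of its law under either of the two standard models.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:general}.
\end{IEEEproof}

For fixed $d$, this covers independent symbols drawn from a fixed constellation.

\section{Conclusion}

Under \eqref{eq:assume}, the sample spectra of the two signal models differ by at most a constant times $\Delta$ in total variation. For equal signal eigenvalues the order $\min(1,\Delta)$ is attained, which gives the limits $n^{1/2}$ and $n^{1/4}$ on the number of sources in Corollary \ref{cor:phase}. The lower bound concerns the most sensitive rule, which may use $\sigma^2$; a particular method can be less sensitive. For unequal signal eigenvalues and for non-Gaussian signals, only upper bounds were proved.

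\appendices

\section{Resolvent Estimates}\label{app:resolvent}

Here $X$ follows \eqref{eq:family} with $\theta\le3\sqrt\gamma$. For $a\le b$, all singular values of an $a\times b$ standard Gaussian matrix lie in
\begin{equation}\label{eq:gauss}
\big[\sqrt b-C(\sqrt a+s),\ \sqrt b+C(\sqrt a+s)\big]
\end{equation}
with probability at least $1-2e^{-s^2}$ \cite{vershynin}. Hence $l_1=\Os(1)$ and $\hat R_{11}=I+\Theta+\Os(\sqrt{d/n})$, where the subscript denotes the leading $d\times d$ block. We fix a constant $C_0\ge6\gamma$ with $\Pr(l_1>C_0-1)\lesssim e^{-n}$.

For $z=x+i\eta$ with $\eta>0$, let $t$ be the solution of $z=1+c+t+c/t$ with $|t|>\sqrt c$. Define
\begin{equation}
\nu=\im t,\qquad g=1+\frac ct=\frac z{1+t},\qquad D=\Big|t-\frac ct\Big|,\qquad N=n\eta\nu .
\end{equation}
Then
\begin{equation}\label{eq:basic}
\eta=\nu\big(1-c/|t|^2\big)\le\nu\le D,\qquad -\nu\le\im g<0,\qquad \eta|t|\le\nu D .
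\end{equation}
Also $\partial_\eta\nu=\re(1-c/t^2)^{-1}>0$. The Schwarz--Pick lemma gives $|t'(z)|\le\nu/\eta$ and $|g'(z)|\le|g|/\eta$. We work in the domain
\[
\mathbb D=\{z:\ |x|\le C_0,\ 0<\eta\le1,\ N\ge d\},
\]
where $z$, $t$ and $g$ are bounded. Let $G=(z-\hat R)^{-1}$, let $\mu_j$ be the nonzero eigenvalues of $ZZ\HH/n$, and put
\begin{equation}
y=\frac1n\sum_j\frac{\mu_j}{z-\mu_j},\qquad
Q_0=\sum_k\frac{\eta^2q_kq_k\HH}{|z-l_k|^2},\qquad
Q_1=\sum_k\frac{\eta^2l_kq_kq_k\HH}{|z-l_k|^2}.
\end{equation}

\begin{lemma}\label{lem:local}
Uniformly in $z\in\mathbb D$ and $u$,
\begin{gather}
y=c/t+\Os\big(|z|/(n\eta)\big),\label{eq:y}\\
G_{11}=g^{-1}(t-\Theta)^{-1}\big(I+\Os(\sqrt{d/N})\big),\label{eq:G11}\\
Q_0\preceq\Os(\eta\nu)\,|g|^{-2}|t-\Theta|^{-2},\qquad
Q_1\preceq\Os(\eta\nu)\,|t-\Theta|^{-2}.\label{eq:Q}
\end{gather}
In \eqref{eq:Q} the factors $\Os(\eta\nu)$ are scalars, and $|t-\Theta|=\operatorname{diag}|t-\theta_i|$.
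\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the noise spectrum.} We follow the method of \cite{bmp}. The density of the $\mu_j$ is proportional to $\prod_j\mu_j^{|n-L|}e^{-n\mu_j}\prod_{i<j}(\mu_i-\mu_j)^2$. Let
\[
\Pi=\Pi(y)=(y+1)(y+c)-zy=(y-c/t)(y-t).
\]
Integration by parts along the vector field $\mu_j/(z-\mu_j)$ gives, for smooth $F$ with bounded derivatives,
\[
E(\Pi F)=-\frac z{n^2}E\sum_j\frac{\mu_j}{z-\mu_j}\,\frac{\partial F}{\partial\mu_j}.
\]
Take $F=\Pi^{p-1}\bar\Pi^p$ for an integer $p\ge1$. We have $\partial y/\partial\mu_j=z/(n(z-\mu_j)^2)$ and $\sum_j\mu_j|z-\mu_j|^{-3}\le n|\im y|/\eta^2$. With $a=|z|/(n\eta)$, this gives
\[
E|\Pi|^{2p}\le2p\,a^2E\big(|\im y|\,|\Pi'(y)|\,|\Pi|^{2p-2}\big).
\]
Let $\delta$ be the distance from $y$ to the nearer root of $\Pi$. Then $|\Pi|\ge\delta(\delta+D)/3$ and
\[
|\im y|\,|\Pi'(y)|\le(\nu+\delta)(2\delta+D)\le\nu D+9|\Pi| .
\]
Thus $\|\Pi\|_{2p}^2\le C_pa^2(\nu D+\|\Pi\|_{2p})$. Since $a=|z|\nu/N\lesssim\nu$, we get $\Pi=\Os(a\sqrt{\nu D})$.

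If $c/t$ is the nearer root, then $|y-c/t|\le3|\Pi|/D$. Otherwise $\delta=|y-t|\ge\nu$, because $\im y<0$, and so $|y-c/t|\le\delta+D\le9|\Pi|^2/(\nu^2D)$. Both bounds are $\Os(a)$, which proves \eqref{eq:y}.

\emph{Step 2: the signal block.} The Schur complement formula gives
\begin{equation}\label{eq:schur}
G_{11}^{-1}=g\,(t-\Theta-\mathcal E),\qquad
\mathcal E=\tfrac1nX_1\Gamma X_1\HH-I-\Theta,\qquad
\Gamma=(1+t)\big(z-Z_2\HH Z_2/n\big)^{-1}.
\end{equation}
A Hermitian perturbation of rank $d$ changes the trace of a resolvent by at most $d/\eta$. Since $\Tr(z-Z\HH Z/n)^{-1}=n(1+y)/z$, \eqref{eq:y} implies
\[
s\triangleq\tfrac1n\Tr\big(z-Z_2\HH Z_2/n\big)^{-1}=(1+t)^{-1}+\Os(\nu d/N).
\]
Consequently
\[
\tfrac1n\Tr\Gamma=1+\Os(\nu d/N),\qquad
\|\Gamma\|\lesssim1/\eta,\qquad
\|\Gamma\|_F^2=|1+t|^2\,n|\im s|/\eta=\Os(n\nu/\eta).
\]

Write $X_1=\sqrt n\,\hat R_{11}^{1/2}O\HH$ with $O\HH O=I_d$. Condition on $X_1$ and on the spectrum of $\Gamma$; the eigenvectors of $\Gamma$ are then Haar distributed. A standard Gaussian vector has independent length and direction. So Jensen's and Bernstein's inequalities give, for every fixed unit vector $v$,
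\[
\|v\HH\Gamma v-\Tr\Gamma/n\|_p\lesssim\big(\sqrt p\,\|\Gamma\|_F+p\|\Gamma\|\big)/n .
\]
Apply this with exponent $\max(p,d)$ on a net of size $C^d$ in the unit sphere of the range of $O$. Removing the conditioning gives
\[
O\HH\Gamma O-\tfrac1n(\Tr\Gamma)I=\Os\Big(\sqrt{d\nu/(n\eta)}+d/(n\eta)\Big)=\Os\big(\nu\sqrt{d/N}\big).
\]
Since $\sqrt{d/n}\le\nu\sqrt{d/N}$, we conclude that $\mathcal E=\Os(\nu\sqrt{d/N})$.

\emph{Step 3: inversion.} Let $\Phi=gG_{11}$ and $M\ge1$. Suppose $M\eta\le1$. At $z_M=x+iM\eta$ we have $\nu(z_M)\ge\nu$ and $N(z_M)\ge Md$. Outside an event of probability $C_pM^{-p/2}$, Step 2 gives $\|\mathcal E(z_M)\|\le\nu(z_M)/2$, and hence $\|\Phi(z_M)\|\le2/\nu$. Now $\|G_{11}'\|\le\|(GG\HH)_{11}\|\le\|G_{11}\|/\eta$ and $|g'|\le|g|/\eta$. Integrating these bounds gives
\[
\|\Phi(z)\|\le M^2\|\Phi(z_M)\|\le2M^2/\nu .
\]
If $M\eta>1$, then always $\|\Phi(z)\|\lesssim1/\eta\lesssim M/\nu$. Therefore $\Phi=\Os(1/\nu)$, and \eqref{eq:G11} follows from $\Phi=(t-\Theta)^{-1}(I+\mathcal E\Phi)$.

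Finally, with $\im B=(B-B\HH)/(2i)$, we have $Q_0=-\eta\im G_{11}$ and $Q_1=-\eta\im(zG_{11})$. By \eqref{eq:schur},
\[
Q_0=\eta|g|^{-2}\Phi\,\im\big[z-g(I+\Theta+\mathcal E)\big]\Phi\HH,\qquad
Q_1=\eta\,\Phi\big[\nu(I+\Theta)-\im((1+\bar t)\mathcal E)\big]\Phi\HH .
\]
Both middle factors are $\Os(\nu)$, so \eqref{eq:G11} gives \eqref{eq:Q}.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:overlap}}\label{app:overlap}

For real $x$, let $\eta(x)$ be the solution of $N=d$. Then $\eta(x)\le\sqrt{d/n}\le1$. This function is $1$-Lipschitz, because $|\partial_x\log N|\le1/\eta\le\partial_\eta\log N$. All quantities below are evaluated at $z=x+i\eta(x)$.

If $|x-l_k|\le\eta(l_k)/2$, then $\eta(x)\asymp\eta(l_k)$ and $\eta^2/|z-l_k|^2\ge1/2$. Keeping only the diagonal terms of $\Tr(Q_0Q_1)$, we get on the event $l_1\le C_0-1$
\[
\Upsilon\lesssim\int_{-C_0}^{C_0}\Tr(Q_0Q_1)\,\frac{dx}{\eta(x)} .
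\]
Since $\Upsilon\le l_1d$, the complementary event contributes $\Os(d/n)$, and $1/n\lesssim\Psi(h)$.

Put $\zeta=t/\sqrt c$, $b=\im\zeta$, $h_i=\theta_i/\sqrt c$ and $\chi=\re(\zeta+1/\zeta)$, so that $x=1+c+\sqrt c\,\chi$. The curve $N=d$ becomes $b^2(1-|\zeta|^{-2})=\epsilon^3$. By \eqref{eq:Q} and Minkowski's inequality, it is enough to prove for each $i$ that
\begin{equation}\label{eq:integral}
\epsilon^3\int\frac{b\,d\chi}{|g|^2|\zeta-h_i|^4}\lesssim\Psi(h).
\end{equation}

Fix $0\le r\le3\sqrt\gamma$ and let $\delta=|1-r|$. On the curve, $\epsilon^3\le2|\zeta-1|^3$ and $|\chi-2|\le|\zeta-1|^2$. At points with $|\zeta-r|\ge\delta/2$ we have $|\zeta-1|\le3|\zeta-r|$, so
\[
|\zeta-r|\gtrsim\delta+\epsilon+|\chi-2|^{1/2}.
\]
Other points exist only if $r>1$. At those points $1-|\zeta|^{-2}\asymp\delta$ and $|\chi-r-1/r|\le|\zeta-r|\,|r\zeta-1|\lesssim\delta|\zeta-r|$, so
\[
b\asymp(\epsilon^3/\delta)^{1/2},\qquad
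|\zeta-r|\gtrsim(\epsilon^3/\delta)^{1/2}+|\chi-r-1/r|/\delta .
\]
Integrating over the two sets, and using $b\le|\zeta-r|$, gives
\begin{equation}\label{eq:two}
\int_{\mathbb R}\frac{b\,d\chi}{|\zeta-r|^4}\lesssim\frac1{\delta+\epsilon}+\frac{(r-1)_+^2}{\epsilon^3},\qquad
\int_{|\chi|\le C}\frac{b\,d\chi}{|\zeta-r|^2}\lesssim1 .
\end{equation}
The first bound, with $r=h_i\le h$, handles the part of \eqref{eq:integral} where $|g|\ge1/2$.

Where $|g|=|1+\sqrt c/\zeta|<1/2$, we have $\re\zeta<0$ and $|\zeta|<2\sqrt\gamma$. There $|\zeta-h_i|\ge|\zeta|>1$, so $|g|^2|\zeta-h_i|^4\ge|\zeta+\sqrt c|^2$. The curve is symmetric under $\zeta\mapsto-\bar\zeta$. By the second bound in \eqref{eq:two} with $r=\sqrt c$, this part contributes at most $C\epsilon^3\lesssim\Psi(h)$. \hfill$\square$

\section{Proof of Lemma \ref{lem:expand}}\label{app:expand}

For a smooth function $F$ of a Hermitian matrix, $\nabla^kF$ denotes its $k$th derivative, extended complex-multilinearly to all matrices. The matrix units are $e_{ij}$.

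\emph{Step 1: derivatives in $u$.} Let $W=X_1X_1\HH$. For skew-Hermitian $T$, put $K=T(I+\Sigma T)^{-1}$ and $\varkappa_j=\Tr[(K\Theta)^j]$. The characteristic function of $W$ is
\[
\phi=E_ue^{-\Tr TW}=\det(I+\Sigma T)^{-n}e^{-nu\varkappa_1}.
\]
Since $\partial_uK=K\Theta K$,
\begin{equation}\label{eq:phi}
\partial_u\phi=-nu\varkappa_2\phi,\qquad
\partial_u(\varkappa_2\phi)=(2\varkappa_3-nu\varkappa_2^2)\phi .
\end{equation}
From the $n-d$ zero-mean columns of $X_1$, form four disjoint groups of size $\lfloor(n-d)/4\rfloor$. Let $\hat\Sigma_j$ be the sample correlation matrix of group $j$, and let $B_j=\hat\Sigma_j\Sigma^{-1}\Theta$. For a permutation $\pi$ of $k\le4$ symbols, define
\begin{equation}\label{eq:I}
I_\pi=E_u\sum_{i_1,\dots,i_k}\nabla^kF(W)\big[B_1e_{i_1i_{\pi(1)}},\dots,B_ke_{i_ki_{\pi(k)}}\big].
\end{equation}
Under the weight $e^{-\Tr TW}/\phi$ the columns still factorize, and each zero-mean column has second moment $(\Sigma^{-1}+T)^{-1}$. Thus each $TB_j$ averages to $K\Theta$. For $F=e^{-\Tr TW}$ it follows that $I_\pi=(-1)^k\phi\prod_m\varkappa_m$, where $m$ runs over the cycle lengths of $\pi$. So \eqref{eq:phi} reads
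\begin{equation}\label{eq:ode}
\partial_uE_uF=-nu\,I_{(12)},\qquad
\partial_uI_{(12)}=-2I_{(123)}-nu\,I_{(12)(34)}.
\end{equation}
Fourier inversion extends \eqref{eq:ode} to smooth $F$ with compact support.

For $m\ge3d$, the smallest eigenvalue of a $d\times d$ white Wishart matrix with $m$ degrees of freedom is below $sm$ with probability at most $(Cs)^{m/2}$; this follows from the density bounds in \cite{chen}. Using the $m=n-d\ge75$ zero-mean columns, we get
\begin{equation}\label{eq:inverse}
\|nW^{-1}\|_{32}\lesssim1 .
\end{equation}
Suppose now that $F$ is smooth on the positive definite cone, and that its derivatives of order $0\le k\le4$ are bounded by a multiple of $(1+\|W^{-1}\|)^k$. Multiply $F$ by a smooth cutoff in $\Tr W+\Tr W^{-1}$. Dominated convergence shows that \eqref{eq:ode} holds for $F$, with each $I_\pi$ continuous in $u$.

\emph{Step 2: reserving some noise.} Let $\tau=(|1-h|+\epsilon)/8$ if $h\le2$, and $\tau=1/4$ otherwise. Write
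\[
X=\sqrt{1-\tau}\,Y+\sqrt\tau\,Z',
\]
where $Z'$ is an independent standard Gaussian matrix and $Y$ follows \eqref{eq:family} with $\Theta/(1-\tau)$ in place of $\Theta$. In this step and the next, $W$, $B_j$, $l_k$, $w_k$, $q_k$ and $\Upsilon$ are formed from $Y$. We have $B_j=\Os(\theta)$ by \eqref{eq:gauss}, and we claim that
\begin{equation}\label{eq:Ups}
\Upsilon/\tau=\Os(d\,\omega(h)).
\end{equation}
For $h>2$, this follows from $\Upsilon\le l_1d$ and $\omega\ge1/2$. For $h\le2$, put $\delta=|1-h|$. The parameter $h'=h/(1-\tau)$ of $Y$ satisfies $h'\le h+(\delta+\epsilon)/3\le3$. Hence $\Psi(h')\lesssim\epsilon^3/(\delta+\epsilon)$ if $h\le1$, and $\Psi(h')\lesssim(\delta+\epsilon)^2$ if $1<h\le2$. In both cases $\Psi(h')\lesssim\tau\omega(h)$, and Lemma \ref{lem:overlap} gives \eqref{eq:Ups}.

Regard $f$ as a function of $X$, and let $\tilde f(Y)=E(f\mid Y)$. This function has bounded derivatives of all orders and is invariant under unitary rotations on both sides. Its holomorphic (Wirtinger) derivatives are
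\begin{equation}\label{eq:heat}
\partial^k\tilde f(Y)[U_1,\dots,U_k]=\Big(\frac{1-\tau}\tau\Big)^{k/2}E\Big(f\prod_{j=1}^k\Tr\big((Z')\HH U_j\big)\,\Big|\,Y\Big).
\end{equation}
Let $Y_1$ be the first $d$ rows of $Y$. By right invariance, $E(\tilde f\mid Y_1)$ is a function $F(W)$. Evaluating it at $Y_1=[W^{1/2},0]$ shows that it satisfies the conditions of Step 1. Also $E_uf=E_uF$.

\emph{Step 3: the size of $I_\pi$.} For $d\times d$ matrices $H_j$ and small $s\in\mathbb C^k$, let $J=I+\sum_js_jH_jW^{-1}$. Replacing $Y_1$ by $JY_1$ changes $W$ into $JWJ\HH$, which is affine in $s$ for fixed $\bar s$. Applying $\partial_{s_1}\cdots\partial_{s_k}$ at $s=0$ gives
\[
\nabla^kF(W)[H_1,\dots,H_k]=E\big(\partial^k\tilde f(Y)[H_1W^{-1}Y_1,\dots,H_kW^{-1}Y_1]\,\big|\,Y_1\big),
\]
where the directions are padded with zero rows. Insert this in \eqref{eq:I}.

Let $Y=\sum_b\sqrt{nl_b}\,w_br_b\HH$ be the singular value decomposition, and expand each direction in the basis $w_ar_b\HH$. After summation over $i_1,\dots,i_k$, the coefficient of
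\begin{equation}\label{eq:entry}
\partial^k\tilde f(Y)\big[w_{a_1}r_{b_1}\HH,\dots,w_{a_k}r_{b_k}\HH\big]
\end{equation}
is $\prod_j\sqrt{nl_{b_j}}\;q_{a_{\pi(j)}}\HH B_{\pi(j)}W^{-1}q_{b_j}$. Its modulus is at most
\[
\beta\prod_j\sqrt{l_{b_j}/n}\;\|q_{a_j}\|\,\|q_{b_j}\|,\qquad
\beta=\|nW^{-1}\|^k\prod_j\|B_j\| .
\]
The rotations $w_a\mapsto e^{i\alpha_a}w_a$, $r_a\mapsto e^{i\alpha_a}r_a$ fix both $Y$ and $\tilde f$. They multiply \eqref{eq:entry} by $\exp\big(i\sum_j(\alpha_{a_j}-\alpha_{b_j})\big)$. Hence \eqref{eq:entry} vanishes unless $(a_j)$ is a rearrangement of $(b_j)$. The squared moduli of the coefficients that remain sum to at most $k!\,\beta^2(\Upsilon/n)^k$.

Apply \eqref{eq:heat} to the remaining terms only. This gives $I_\pi=E_u(f\mathcal P_\pi)$, where $\mathcal P_\pi$ does not depend on $f$. Given $Y$, it is a homogeneous polynomial of degree $k$ in the i.i.d.\ variables $\overline{w_a\HH Z'r_b}$. Distinct monomials in these variables are orthogonal, so
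\[
E\big(|\mathcal P_\pi|^2\mid Y\big)\le(k!)^2\beta^2\big(\Upsilon/(n\tau)\big)^k .
\]
The $L^4$ and $L^2$ norms of Gaussian polynomials of degree at most four are equivalent, with an absolute constant \cite{janson}. With \eqref{eq:inverse} and \eqref{eq:Ups}, we obtain
\begin{equation}\label{eq:P}
\|\mathcal P_\pi\|_4\lesssim\theta^k\big(d\,\omega(h)/n\big)^{k/2}=(\Delta/n)^{k/2}.
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:ode} and \eqref{eq:P},
\[
E_1f-E_0f=-\int_0^1u\,nI_{(12)}\,du,\qquad
|nI_{(12)}|\lesssim\Delta,\qquad
|\partial_u(nI_{(12)})|\lesssim\Delta^{3/2}+\Delta^2 .
\]
Let $\psi$ be the conditional expectation of $n\mathcal P_{(12)}$ at $u=0$, given the eigenvalues of $XX\HH/n$. Then $E_0(\psi f)=nI_{(12)}|_{u=0}=-\partial_u^2E_uf\,|_{u=0}$. This identity shows that $\psi$ is real and has mean zero. The remaining assertions follow from \eqref{eq:P} and the last display. \hfill$\square$

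\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

Here $u=0$, $\Theta=\theta I$ and $\lambda=1+\theta$. Let $P_1$ project on the first $d$ coordinates, and let $P_2=I-P_1$. Since $E\psi=0$, it suffices to find a statistic $\mathcal T(l)$ with $|E(\psi\mathcal T)|\gtrsim\Delta$ and $\Var\mathcal T\lesssim1$.

\emph{Step 1: correlations with $\psi$.} Put $B=(\theta/\lambda)\hat RP_1$. For a smooth, unitarily invariant $F(\hat R)$ with polynomially bounded derivatives,
\begin{equation}\label{eq:corr}
E(\psi F)=\frac n{n^2-1}\,E\Big(\sum_{i,j}\nabla^2F[Be_{ij},Be_{ji}]-\frac1n\nabla^2F[B,B]\Big).
\end{equation}
To see this, repeat Step 1 of Appendix \ref{app:expand} for the $L\times L$ matrix $n\hat R$, with $\Theta$ padded by zeros. For $F=e^{-n\Tr T\hat R}$, Wick's formula shows that
\[
E\sum_{i,j}\nabla^2F[Be_{ij},Be_{ji}]=\phi\,(n^2\varkappa_2+n\varkappa_1^2),\qquad
E\,\nabla^2F[B,B]=\phi\,(n^2\varkappa_1^2+n\varkappa_2).
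\]
So the right side of \eqref{eq:corr} equals $n\varkappa_2\phi=-\partial_u^2E_uF\,|_{u=0}$. Fourier inversion and Lemma \ref{lem:expand} prove \eqref{eq:corr} for invariant $F$ with compact support. A cutoff in $\Tr\hat R^2$ gives the general case.

Taking $F=\Tr\hat R^2$ and $F=\Tr G(z)$ in \eqref{eq:corr} gives
\begin{equation}\label{eq:corr2}
E(\psi\Tr\hat R^2)=\frac{2d^2\theta^2}n,\qquad
E\big(\psi\Tr G(z)\big)=-\frac{n\theta^2}{(n^2-1)\lambda^2}\,\mathcal V'(z),
\end{equation}
where $\mathcal V(z)=E\big[(\Tr U)^2-n^{-1}\Tr(U^2)\big]$ and $U=(\hat RG)_{11}=zG_{11}-I$. For $z\in\mathbb D$, \eqref{eq:G11} gives $U=\lambda(t-\theta)^{-1}(I+\Os(\sqrt{d/N}))$. Hence
\begin{equation}\label{eq:V}
\mathcal V(z)=\frac{d^2\lambda^2}{(t-\theta)^2}\Big(1-\frac1{nd}+\mathcal O\big(\sqrt{d/N}\big)\Big).
\end{equation}

\emph{Step 2: a variance bound.} Let $z\in\mathbb D$ satisfy $\re t\ge\theta$ and $|t-\theta|\le3\nu$, and let $N/d$ exceed a large constant. We show that
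\begin{equation}\label{eq:var}
\Var\big(\Tr G(z)\big)\lesssim\eta^{-2}.
\end{equation}
Note that $|g|\ge1$ and $|z|\ge1$. Put $\hat g=1+n^{-1}\Tr(\hat RG)=1-c+zn^{-1}\Tr G$. Comparing both $X\HH X$ and $Z\HH Z$ with $Z_2\HH Z_2$ gives
\begin{equation}\label{eq:rank}
|\hat g-1-y|\le2|z|\nu d/N .
\end{equation}
By \eqref{eq:y}, it follows that $\hat g-g=\Os(\nu)$.

Let $\sigma_1=\lambda$, $\sigma_2=1$ and $\Xi_j=(z-\sigma_j\hat g)\Tr(P_jG)-\Tr P_j$. Gaussian integration by parts in $\Tr(P_j\hat RG)=z\Tr(P_jG)-\Tr P_j$ gives, for smooth $F(\hat R)$ with bounded derivatives,
\begin{equation}\label{eq:stein}
E(\Xi_jF)=\frac{\sigma_j}n\,E\,\nabla F[\hat RGP_j].
\end{equation}
A direct computation shows that
\[
-\frac zn\big[(z-\hat g)\Xi_1+(z-\lambda\hat g)\Xi_2\big]=\mathcal K(\hat g),\qquad
\mathcal K(w)\triangleq(w-g)(w-1-t)(z-\lambda w)+\frac dn\theta zw .
\]
The derivatives of $\hat g$ and of its conjugate in the direction $\hat RGP_j$ have modulus at most $|z|\rho_j/(n\eta)$, where $\rho_j=\Tr(P_j\hat RGG\HH)$. Write $\mathcal K$ and $\mathcal K'$ for the values at $\hat g$. Using \eqref{eq:stein} with $F=(z-\hat g)\bar{\mathcal K}$ for $j=1$, and with $F=(z-\lambda\hat g)\bar{\mathcal K}$ for $j=2$, gives
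\begin{equation}\label{eq:K}
E|\mathcal K|^2\lesssim\frac1{n^3\eta}E\Big[\rho_1\big(|z-\hat g||\mathcal K'|+|\mathcal K|\big)+\rho_2\big(|z-\lambda\hat g||\mathcal K'|+|\mathcal K|\big)\Big].
\end{equation}

We bound each factor. By \eqref{eq:Q}, $\rho_1=\Tr Q_1/\eta^2=\Os(d/(\eta\nu))$. Also $\rho_2\le n|\im\hat g|/\eta=\Os(n\nu/\eta)$. Since $z-g=gt$ and $z-\lambda g=g(t-\theta)$, we have $z-\hat g=\Os(|t|)$ and $z-\lambda\hat g=\Os(\nu)$. By \eqref{eq:basic},
\[
d\theta/n\le d|t|/n\le(d/N)D\nu^2 .
\]
Hence $\mathcal K=\Os(D\nu^2)$ and $\mathcal K'=\Os(D\nu)$. Substitution in \eqref{eq:K} gives
\[
E|\mathcal K|^2\lesssim\frac{Dd|t|/n+D\nu^3}{n^2\eta^2}\lesssim\Big(\frac{D\nu}{n\eta}\Big)^2 .
\]

Consider the disc $|w-g|\le a\nu$, where $a$ is a small constant. On it, $\mathcal K'(w)$ differs by at most $C(a+d/N)D\nu\le D\nu/2$ from the number $(c/t-t)g(t-\theta)$, whose modulus is at least $D\nu$. So $|\mathcal K(w)-\mathcal K(w')|\ge D\nu|w-w'|/2$ on the disc. If $\hat g$ lies outside the disc and $N/d$ is large, \eqref{eq:rank} gives $|\hat g-g|\le2|y-c/t|$. For two independent copies of $(\hat g,y)$ we therefore have, in all cases,
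\[
|\hat g_1-\hat g_2|\le\sum_{j=1}^2\Big(\frac{2|\mathcal K(\hat g_j)|}{D\nu}+4|y_j-c/t|\Big).
\]
With \eqref{eq:y}, this gives $\Var\hat g\lesssim(n\eta)^{-2}$, which proves \eqref{eq:var}.

\emph{Step 3: the statistic.} Let $\nu_*=(d/(n\omega))^{1/2}$, so that $\Delta=d^2\theta^2/(n\nu_*^2)$. Let $M\ge2$ be a large constant. If $M\nu_*>1/4$, take $\mathcal T=\Tr\hat R^2$. Then $E(\psi\mathcal T)\gtrsim\Delta$ by \eqref{eq:corr2}, and the Gaussian Poincar\'e inequality gives $\Var\mathcal T\lesssim n^{-1}E\Tr\hat R^3\lesssim1$.

Otherwise take $\mathcal T=\int\Tr G(z)\,dz$ along the path given by
\[
t=\max(\theta,\sqrt c)+(1+i)\nu,\qquad M\nu_*\le\nu\le2M\nu_* .
\]
On this path $|z|\le C_0$ and $\eta\le1$. Since $(\sqrt c-\theta)_+\le\nu_*$, we have $|t-\theta|\le3\nu$, and $|t-\theta|^2$ at least doubles from the first endpoint to the second.

We also have $1-c/|t|^2\ge\omega/4$. Indeed, if $(1-1/h)_+\ge\epsilon$, then $1-c/|t|^2\ge1-1/h\ge\omega/2$. If not, then $\omega\le2\epsilon$ and $\nu\ge\sqrt c\,\epsilon$, so $1-c/|t|^2\ge\epsilon/2$. It follows that $N\ge M^2d/4$ on the path.

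For large $M$, \eqref{eq:corr2} and \eqref{eq:V} now give $|E(\psi\mathcal T)|\gtrsim d^2\theta^2/(nM^2\nu_*^2)\gtrsim\Delta$. Finally, $|t-\sqrt c|\le\sqrt2(|t|-\sqrt c)$ on the path. So \eqref{eq:var} gives
\[
(\Var\mathcal T)^{1/2}\lesssim\int\frac{|dz|}\eta=\int\frac{|t^2-c|}{|t|^2-c}\,\frac{|dt|}\nu\le2\log2 .
\]
This completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{th:general}}\label{app:general}

By Theorem \ref{th:main}, it suffices to compare with the deterministic model. We may assume $\theta\le\frac32\sqrt\gamma$, since otherwise $\Delta\ge3/4$. Fix $f(l)$ with $|f|\le1$, condition on $S$, and put $\xi=\hat\Theta-\Theta$ and $\varrho=\|\xi\|/\theta$. For $0\le s\le1$, let $m(s)$ be the mean of $f$ in the deterministic model with signal matrix $\Theta+s\xi$. We must bound $E\,m(1)-m(0)$.

The $k$th derivative in $s$ of the characteristic function of $W$ is $(-n\Tr\xi K)^k\phi$. As in Appendix \ref{app:expand}, it follows that $m^{(k)}=n^kI_\pi$ for $k=1,2$, where now $\pi$ is the identity and $B_j=\hat\Sigma_j\xi/(1-\tau)$. Steps 2 and 3 of that appendix remain valid when $\theta$ is any upper bound, at most $2\sqrt\gamma$, on the norm of the signal matrix. The factor $\theta^k$ in \eqref{eq:P} came from the $B_j$ and becomes $\|\xi\|^k$. Thus $m'(0)$ is linear in $\xi$, with $|m'(0)|\lesssim(n\Delta\varrho^2)^{1/2}$. If $\theta+\|\xi\|\le2\sqrt\gamma$, we also get
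\[
|m''(s)|\lesssim nd\,\omega\big(h(1+\varrho)\big)\|\xi\|^2\lesssim n\Delta\varrho^2(1+\varrho/\epsilon)^3 .
\]
The last step is immediate for $h>2$. For $h\le2$, the argument of $\omega$ grows by at most $2\varrho$. The second term of $\omega$ then grows by a factor of at most $(1+2\varrho/\epsilon)^2$. The first term grows by at most $2\varrho$, and only if the new second term equals $\epsilon$.

Taylor's formula therefore gives
\[
|m(1)-m(0)-m'(0)|\lesssim n\Delta\varrho^2(1+\varrho/\epsilon)^3 .
\]
This also holds when $\theta+\|\xi\|>2\sqrt\gamma$. In that case $\|\xi\|\ge1/2$, so $n\Delta\varrho^2=nd\,\omega\|\xi\|^2\gtrsim1$, and the left side is at most $2+C(n\Delta\varrho^2)^{1/2}$.

Now average over $S$. The term $m'(0)$ has mean zero, because $E\xi=0$. Since $\|\varrho\|_5\le\kappa\sqrt{d/n}$ and $\sqrt{d/n}\le\sqrt\gamma\,\epsilon$, the right side has mean at most $C(1+\kappa)^5d\,\Delta$. \hfill$\square$

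\end{document}
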